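\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Generic Optimality of Periodic Measures in the Ergodic Control of
Mean-Field Diffusions on the Torus with Periodic Analytic Drift}
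\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the ergodic control of a McKean--Vlasov diffusion on a torus of any
dimension $d$. The noise is additive and nondegenerate, the control acts on the
whole drift at quadratic cost, and the interaction kernel in the drift is
periodic and $C^1$ in time and analytic in space. The running cost of the law has
the same time period and need not be convex. We prove that for an open and dense
set of such costs the optimum is attained by a periodic measure whose period is an
integer multiple of that of the coefficients. This measure is unique up to time
shifts by whole periods of the coefficients, and a closed-loop optimal control
attracts every initial law to it exponentially fast. The topology on costs
controls two derivatives in the measure, with kernels of class $C^\ell$ for any
fixed $\ell>d/2+4$. An example shows that some costs have no such optimal periodic
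measure, and that arbitrarily large multiples occur on open sets.
\end{abstract}

\section{Introduction}

The linear-quadratic (LQ) control of mean-field stochastic differential equations
was developed by Yong \cite{Yong} in 2013. For the long-run average cost, Mei, Wei
and Yong \cite{MWY} expressed the classical LQ problem through an invariant
measure. When the coefficients are periodic, the natural substitute is a periodic
measure in the sense of Feng and Zhao \cite{FZ}, which also appears in the turnpike
theorem of Sun and Yong \cite{SY}. In 2025, Wu and Zhang \cite{WZ} joined these
lines of work. For a stabilizable mean-field LQ system with periodic coefficients
and uniformly positive weights, they wrote the ergodic cost as an integral over one
period against a periodic measure, and they found the optimal periodic linear
feedbacks. Ergodic LQ problems with random periodic coefficients were then treated
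in \cite{WZ2,LT}.

It is natural to ask whether periodic measures still describe the optimum when the
LQ structure is removed. In mean-field control the cost is nonlinear in the law,
and without convexity one cannot average over time shifts. The weak KAM theory of
Cardaliaguet and Masoero \cite{CM} provides an ergodic constant and a set of
long-run optimal flows of laws, and these flows need not be stationary even for
autonomous data \cite{Mas}. Periodic solutions of particular mean-field game
systems are constructed in \cite{CN}. These works do not determine the optimal
long-run behavior for a typical cost.

For finite-dimensional Lagrangians the corresponding question is Ma\~n\'e's
conjecture \cite{Mane}. In the $C^2$ topology it was proved on surfaces by
Contreras \cite{Con2}, and very recently in every finite dimension, including the
time-periodic case, in \cite{Aub}; see also \cite{Tw}. These results do not apply
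to mean-field control, for two reasons. First, the optimality system is a
forward-backward parabolic system, which does not generate a flow. Second, cutting
and rejoining a flow of laws is paid for in the $L^2$ norm of the densities,
whereas a cost with smooth kernels responds only to a much weaker norm. A small
perturbation of the cost therefore cannot offset that payment at all frequencies.

We prove that periodic measures are nevertheless optimal for generic costs. We work
on $\T^d$, for any $d$, with additive nondegenerate noise, a quadratic cost for the
control, and a drift which depends on the law through a time-periodic, spatially
analytic kernel. Fix $\ell>d/2+4$ and consider the time-periodic costs having two
derivatives in the measure with $C^\ell$ kernels. Theorem \ref{main} states that,
on an open and dense set of these costs, the ergodic problem reduces exactly to $k$
periods of the coefficients, where $k$ is locally constant. The optimal periodic
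measure is unique up to shifts by whole periods, it is reached by a closed-loop
control, and it determines the time averages of every asymptotically optimal
control. The one-period reduction of \cite{WZ} does not persist, since $k$ can be
arbitrarily large on open sets.

The proof perturbs the cost only on the Fourier modes of order at most $N$. This
loses powers of $N$, while analyticity makes the neglected modes exponentially
small in $N$. The main point is a closing argument which survives such polynomial
losses. Several of its ingredients come from ergodic optimization. The criterion
that a closed orbit should have small action compared with its distance to itself
is due to Yuan and Hunt \cite{YH}. Repeated halving of the period is used in
\cite{HLMXZ,Con2}, and a preliminary perturbation around an auxiliary orbit in
\cite{Mor,Con1}. Closed orbits of long period and small total action are also the
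starting point of \cite{Aub}.

Section 2 formulates the problem and estimates the optimal periodic flows. Section
3 studies those flows for long periods and selects one whose action is small
compared with its distance to itself. Section 4 builds an open set of costs from it
and proves the main theorem. Section 5 contains the example.

\section{Notation and Control Problem}

Let $\T^d=\R^d/\Z^d$, and let $\PP$ be the compact space of probability measures on
$\T^d$ with the $1$-Wasserstein distance. We identify a measure with its density
when it has one. We write $\|\cdot\|$ for the norm of $L^2(\T^d)$ and $\hat h_k$
for Fourier coefficients.

Fix $\sigma>0$ and put $\nu=\sigma^2/2$. The state equation on $\T^d$ is
\begin{equation}\label{state}
\d X_t=\big(b_t[m_t](X_t)+\sigma u_t\big)\d t+\sigma\,\d W_t,\qquad
m_t=\mathbb{P}_{X_t},\qquad b_t[m](x)=\int B(t,x,y)\,m(\d y),
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. An admissible control is a
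progressively measurable process $u$ with $\mathbb{E}\int_0^T|u_t|^2\d t<\infty$
for all $T$, together with a weak solution of \eqref{state}. For a running cost
$G:\R\times\PP\to\R$, set
\[
J_T(u)=\int_0^T\Big(\tfrac12\mathbb{E}|u_t|^2+G(t,m_t)\Big)\d t,\qquad
\mathcal{E}(u)=\liminf_{T\to\infty}\frac1TJ_T(u).
\]

\noindent\textbf{Problem (MFE).} Given $m_0\in\PP$, minimize $\mathcal{E}(u)$ over
all admissible controls.

\medskip
A linear change of time preserves the form of the problem, so we take the period of
the coefficients to be $1$. Let $\CC^\ell$ be the space of continuous functions
$G:(\R/\Z)\times\PP\to\R$ with continuous linear derivatives
\[
(t,m)\mapsto DG(t,m)\in C^\ell(\T^d),\qquad
(t,m)\mapsto D^2G(t,m)\in C^\ell(\T^d\times\T^d).
\]
This means that along each segment $m+s\xi$ in $\PP$ the first two derivatives of
$G$ in $s$ are $\int DG\,\d\xi$ and $\iint D^2G\,\d\xi\,\d\xi$. We take $D^2G$
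symmetric, and both kernels of Lebesgue mean zero in each variable. The norm is
\[
\|G\|_{\CC}=\sup_{t,m}\big(|G|+\|DG\|_{C^\ell}+\|D^2G\|_{C^\ell}\big).
\]
We write $\|D^2G\|_{\rm op}$ for the norm of $D^2G$ as a quadratic form on $L^2$.

\begin{assumption}
\textbf{(A1)} $B$ and $\partial_tB$ are continuous and $1$-periodic in $t$. As
functions of $(x,y)$ they extend holomorphically, with a bound uniform in $t$, to a
fixed complex neighborhood of $\T^d\times\T^d$.

\noindent\textbf{(A2)} $G\in\CC^\ell$, where $\ell>d/2+4$ is an integer.
\end{assumption}

Both assumptions hold throughout. Periodic measures of the controlled system are
described as follows.

\begin{definition}
For an integer $p\ge1$, a \emph{$p$-loop} is a continuous $p$-periodic curve
$m:\R\to\PP$ together with a $p$-periodic flux $w=vm$ such that
$\int_0^p\!\int|v|^2\d m_t\,\d t<\infty$ and, in the sense of distributions,
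\begin{equation}\label{FP}
\partial_tm=\nu\Delta m-\dv w .
\end{equation}
We denote the loop by $m$. Its \emph{action} is
\[
\A_G(m)=\int_0^p\Big(\int\frac{|v-b_t[m_t]|^2}{2\sigma^2}\,\d m_t+G(t,m_t)\Big)\d t .
\]
It is \emph{optimal} if it minimizes $\A_G$ among $p$-loops with the same $p$. Let
$V(G)$ be the infimum of $\A_G(m)/p$ over all $p$ and all $p$-loops. The
\emph{excess} of a $p$-loop is
\[
E_G(m)=\A_G(m)-pV(G)\ge0 .
\]
For real $q$, let $e_G(q)$ be the least excess of a loop of period at most $q$, with
$e_G(q)=\infty$ for $q<1$.
\end{definition}

For an integer $N\ge1$ and $a\ge0$ we use the norms
\[
\|h\|_a^2=\sum_{k\in\Z^d}(1+|k|)^{2\ell}e^{2a\min(|k|,N)}|\hat h_k|^2 .
\]
Each is equivalent to the $H^\ell$ norm $\|\cdot\|_0$, which dominates the $C^4$
norm. The exponential weight is submultiplicative, so
$\|hh'\|_a\le C\|h\|_a\|h'\|_a$ with $C$ independent of $a$ and $N$. By (A1) we can
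fix $a_0>0$ such that $\|B(t,\cdot,y)\|_{a_0}$ and $\|B(t,x,\cdot)\|_{a_0}$ are
bounded uniformly in $t,x,y,N$.

\begin{proposition}\label{reg}
An optimal $p$-loop exists for each $p$. Let $m$ be one, and put $b=b_t[m_t]$ and
$g_t=DG(t,m_t)$. Then
\begin{equation}\label{HC}
m=\varphi\psi,\qquad w=bm+\sigma^2\varphi\nabla\psi,
\end{equation}
where $\varphi,\psi\in C(\R;H^\ell)$ are positive and $p$-periodic,
$\int\psi_t\,\d x=1$, and
\begin{equation}\label{sys}
\begin{aligned}
\partial_t\psi&=-\nu\Delta\psi-b\cdot\nabla\psi+(f-\lambda)\psi,&
\partial_t\varphi&=\nu\Delta\varphi-\dv(b\varphi)-(f-\lambda)\varphi,\\
f_t(y)&=g_t(y)-\int B(t,x,y)\cdot\varphi_t\nabla\psi_t\,\d x,&
\lambda_t&=\int(f\psi-b\cdot\nabla\psi)\,\d x .
\end{aligned}
\end{equation}
Moreover, there is a nondecreasing function $\Gamma$, depending only on
$d,\ell,\sigma,B$, such that for all $t$, all $N$ and all $a\in[0,a_0]$,
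\begin{equation}\label{Gamma}
\|m_t\|_a+\|\varphi_t\|_a+\|\psi_t\|_a+\|1/m_t\|_\infty+\|1/\psi_t\|_\infty
\le\Gamma\big(\sup\nolimits_s\|g_s\|_a\big).
\end{equation}
\end{proposition}

\begin{proof}
Expand the square:
\begin{equation}\label{expand}
\A_G(m)=\frac1{\sigma^2}\int_0^p\Big(\frac12\int|v|^2\d m-\int b_t[m]\cdot\d w
+\frac12\int|b_t[m]|^2\d m\Big)\d t+\int_0^pG(t,m_t)\,\d t .
\end{equation}
The first term is convex and weakly lower semicontinuous in $(m,w)$. It is bounded
along a minimizing sequence, so the curves are uniformly $\frac12$-H\"older and the
fluxes are bounded measures. Along a subsequence the curves converge uniformly and
the fluxes weakly. The other terms pass to the limit, and a minimizer exists.

The $p$-loops form a convex set in the variables $(m,w)$. Hence $m$ remains a
minimizer when all terms of \eqref{expand} but the first are linearized at $m$. That
is, $m$ minimizes
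\[
\tilde m\mapsto\int_0^p\!\!\int\Big(\frac{|\tilde v-b|^2}{2\sigma^2}+f\Big)
\d\tilde m_t\,\d t,\qquad
f_t(y)=g_t(y)-\frac1{\sigma^2}\int B(t,x,y)\cdot(v-b)(t,x)\,m_t(\d x),
\]
with $b$ and $f\in L^2(0,p;H^\ell)$ frozen. The period map of
$\partial_t+\nu\Delta+b\cdot\nabla-f$ is compact and strongly positive. The
Krein--Rutman theorem gives a constant $\lambda^*$ and a $p$-periodic
$U\in C(\R;H^\ell)$, the logarithm of the principal eigenfunction, with
\begin{equation}\label{HJB}
\partial_tU+\nu\Delta U+\nu|\nabla U|^2+b\cdot\nabla U=f-\lambda^* .
\end{equation}
Testing \eqref{FP} with $U$ turns the linearized functional into
\[
p\lambda^*+\frac1{2\sigma^2}\int_0^p\!\!\int|\tilde v-b-\sigma^2\nabla U|^2
\d\tilde m_t\,\d t .
\]
The linear Fokker--Planck equation with the Lipschitz drift $b+\sigma^2\nabla U$ has
exactly one periodic probability solution, the product of $e^U$ and the adjoint
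principal eigenfunction. Therefore $v=b+\sigma^2\nabla U$ and $m$ is that solution.
With $\psi=e^U/\int e^U\d x$ and $\varphi=m/\psi$ we obtain \eqref{HC} and
\eqref{sys}. In particular $f\in C(\R;H^\ell)$.

To prove \eqref{Gamma}, let $-M$ be the minimum of $\partial^2_{ee}U$ over $t$, $x$
and unit vectors $e$. Periodicity in $x$ gives $\|\nabla U\|_\infty\le CM$, so that
\begin{equation}\label{fa}
\|f_t\|_a\le\|g_t\|_a+CM .
\end{equation}
Differentiate \eqref{HJB} twice and evaluate at the minimum point:
\[
\sigma^2|\nabla\partial_eU|^2+2\,\partial_eb\cdot\nabla\partial_eU
+\partial^2_{ee}b\cdot\nabla U\le\partial^2_{ee}f .
\]
Hence $M^2\le C(1+M+\sup_s\|g_s\|_0)$, which bounds $M$. Thus $\psi$, $1/\psi$, $v$
and $\lambda$ are bounded. The two-sided heat kernel bounds for a bounded drift
\cite{Ar} then bound $m$ and $1/m$, and parabolic regularity applied to \eqref{sys}
bounds $\|\varphi_t\|_0$ and $\|\psi_t\|_0$. Finally we let the weight grow with
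time, as in \cite{FT}. For $s\in[0,1]$,
\begin{align*}
\frac{\d}{\d s}\|\varphi_{t+s}\|_{as}^2
&\le-2\nu\|\nabla\varphi\|_{as}^2+C\|\nabla\varphi\|_{as}\|\varphi\|_{as}
+C\|f-\lambda\|_a\|\varphi\|_{as}^2\\
&\le C\big(1+\|f-\lambda\|_a\big)\|\varphi_{t+s}\|_{as}^2 .
\end{align*}
Gronwall's inequality and \eqref{fa} bound $\|\varphi_{t+1}\|_a$. The same argument
backward in time bounds $\|\psi_t\|_a$, and the product inequality bounds
$\|m_t\|_a$.
\end{proof}

The next proposition identifies $V(G)$ as the value of Problem (MFE) for every
initial law.

\begin{proposition}\label{value}
{\rm(i)} If $T_i\to\infty$ and the $u^i$ are admissible, with arbitrary initial
laws, then $\liminf_iJ_{T_i}(u^i)/T_i\ge V(G)$.

{\rm(ii)} Let $\mu=\varphi\psi$ be an optimal $p$-loop. For every initial law, the
closed-loop control
\begin{equation}\label{feedback}
u_t=\sigma\nabla\log\psi_t(X_t)+\sigma^{-1}b_t[\mu_t-m_t](X_t)
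\end{equation}
is admissible, satisfies $\|m_t-\mu_t\|_{\rm TV}\le Ce^{-ct}$ for some $C,c>0$, and
gives $J_T(u)/T\to\A_G(\mu)/p$.
\end{proposition}

\begin{proof}
(i) By It\^o's formula, the laws $m_t$ solve \eqref{FP} with
$v(t,X_t)=b_t[m_t](X_t)+\sigma\mathbb{E}[u_t\,|\,X_t]$. By Jensen's inequality their
action on $[0,T]$ is at most $J_T(u)$. Convolve $(m,w)$ in space with the heat
kernel at time $h$. This preserves \eqref{FP} and does not increase the first term
of \eqref{expand}. It changes the other terms by at most
$\eta(h)(T+\mathbb{E}\int_0^T|u|^2\d t)$, where $\eta(h)\to0$ as $h\to0$. The new
densities are smooth and positive, with bounds depending only on $h$. Join the last
density to the first by linear interpolation, with flux
$\nu\nabla m-\nabla\Delta^{-1}\partial_tm$, to obtain a loop of integer period
$p\in[T+1,T+2]$. Then
\[
pV(G)\le J_T(u)+\eta(h)\Big(T+\mathbb{E}\int_0^T|u|^2\d t\Big)+C_h .
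\]
Since $\mathbb{E}\int_0^T|u|^2\d t\le2J_T(u)+CT$, it suffices to let $T\to\infty$
and then $h\to0$.

(ii) Under \eqref{feedback} the state is the diffusion with the $p$-periodic
Lipschitz drift $b_t[\mu_t]+\sigma^2\nabla\log\psi_t$, and $\mu$ is a periodic
measure of this diffusion. Its transition density over unit time is bounded below,
so Doeblin's argument gives the exponential convergence. The convergence of the cost
follows.
\end{proof}

\section{Long time behavior of optimal loops}

Let $P_N$ be the projection onto the Fourier modes $0<|k|\le N$. Call $F$
\emph{cylindrical} if $F(t,m)=\tilde F(t,P_{N_0}m)$ for some $N_0$, where
$\tilde F$ is $1$-periodic in $t$ and is bounded and continuous together with three
derivatives in its second variable.

Such costs are dense in $\CC^\ell$, by a mollification as in \cite{CD}. Indeed, let
$\rho=(1-\eta)\rho'+\eta$, where $\rho'$ is a Fej\'er kernel. The ranges of $DG$ and
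$D^2G$ are compact in $C^\ell$, so $G(t,\rho*m)$ tends to $G$ in $\CC^\ell$ as
$\eta\to0$ and the order of $\rho'$ grows. This cost depends on finitely many Fourier
coefficients. Since $\rho*m\ge\eta$, it is $C^2$ in a neighborhood of their range,
and it remains to mollify and cut off in those variables.

We fix a cylindrical $F$ for this section and the next. The constants $C,c,K,R$
depend only on $d,\ell,\sigma,B,F$, and $N$ is always taken larger than a constant of
this kind. Put
\[
P=P_N,\qquad\eps=N^{-(\ell+2d+6)},\qquad\delta=e^{-a_0N},\qquad R=\Gamma(C_F+1),
\]
where $C_F$ bounds $\|DF(t,m)\|_{a_0}$ for all $t,m,N$. We will use
\begin{equation}\label{bern}
\|h\|_{H^i}\le C\big(N^i\|h\|+\delta\|h\|_{a_0}\big)\quad(i\le\ell),\qquad
\|h-Ph\|\le\delta\|h\|_{a_0}\quad\text{if }\hat h_0=0 .
\end{equation}

Fix a smooth nonincreasing $\chi$ on $[0,\infty)$ with $\chi(s)=1-s/2$ on $[0,1]$ and
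$\chi=0$ on $[3,\infty)$.

\begin{definition}
Let $z$ be an $n$-loop with $\sup_t\|z_t\|_{a_0}\le R$, let $e^{-\sqrt N}\le r\le1$,
and suppose that
\begin{equation}\label{sep}
\|z_t-z_{t+j}\|\ge5r\qquad\text{for all }t\text{ and all integers }0<j<n .
\end{equation}
The \emph{pin} of radius $r$ around $z$ is
\[
\Pi(t,m)=r^2\Big(1-\sum_{j=0}^{n-1}\chi\big(\|P(m-z_{t+j})\|^2/r^2\big)\Big).
\]
A cost is \emph{tame} if it is the sum of $F$, of at most two pins with coefficients
in $[0,2\eps]$, and of some $\Phi\in\CC^\ell$ with $\|\Phi\|_\CC\le\delta^2$.
\end{definition}

A pin is $1$-periodic in $t$. By \eqref{bern} the points $Pz_{t+j}$ are $4r$ apart,
so the summands have disjoint supports. Consequently
\[
\Pi(t,m)=\tfrac12\|P(m-z_{t+j})\|^2\quad\text{if }\|P(m-z_{t+j})\|\le r,
\]
and $r^2/2\le\Pi\le r^2$ outside these balls. At each point, $D\Pi$ is a bounded
multiple of one of the functions $P(m-z_{t+j})$. As a function of $Pm\in L^2$, the
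pin is nonnegative, its second derivative is bounded by $C$, and its third by $C/r$.
Applying the first two facts at the points $Pm$, $Pm'$ and $P(2m'-m)$ gives
\begin{equation}\label{doubling}
\Pi(t,m')\ge\tfrac12\Pi(t,m)-C\|P(m-m')\|^2 .
\end{equation}

\begin{lemma}\label{tame}
If $G$ is tame, then $\|G-F\|_\CC\le C/N$. Every optimal loop of $G$ satisfies
$\|g_t\|_{a_0}\le C_F+1$, and the left side of \eqref{Gamma} with $a=a_0$ is at most
$R$.
\end{lemma}

\begin{proof}
The kernels $D\Pi$ and $D^2\Pi$ are trigonometric polynomials of degree at most $N$
in each variable, with bounded coefficients. So $\|\Pi\|_\CC\le CN^{\ell+2d}$, which
gives the first claim. The function $S(a)=\sup_t\|m_t\|_a$ is continuous, and
$S(0)\le R$ by the first claim and \eqref{Gamma}. Whenever $S(a)\le2R$, the form of
$D\Pi$ gives
\[
\|g_t\|_a\le C_F+C\eps R+C\delta\le C_F+1,
\]
and then $S(a)\le R$ by \eqref{Gamma}. By continuity this holds up to $a=a_0$.
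\end{proof}

Thus the optimal loops of tame costs satisfy $c\le m\le C$ and $|w|\le C$. They are
also bounded in $C^4$ in space and uniformly Lipschitz in time, whatever their
period.

A \emph{variation} is a bounded periodic solution $(\xi,\omega)$ of
$\partial_t\xi=\nu\Delta\xi-\dv\omega$, with $\xi$ continuous and of mean zero in
space. Write $\nn{\cdot}$ for the space-time $L^2$ norm over its period. Testing the
equation with $\xi$ gives
\begin{equation}\label{energy}
\nn{\xi}\le C\nn{\nabla\xi}\le C\nn{\omega}.
\end{equation}
By \eqref{expand}, the second derivative of $\A_G$ at a loop with $c\le m\le C$ and
$|w|\le C$ is
\begin{equation}\label{Q}
\begin{aligned}
Q^G_m(\xi,\omega)={}&\frac1{\sigma^2}\iint\Big(\frac{|\omega-v\xi|^2}{m}
-2\omega\cdot b_t[\xi]+|b_t[\xi]|^2m+2\xi\,b_t[m]\cdot b_t[\xi]\Big)\d x\,\d t\\
&+\int D^2G(t,m_t)(\xi_t,\xi_t)\,\d t .
\end{aligned}
\end{equation}
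For tame $G$ this is the time integral of uniformly bounded quadratic forms in
$(\xi_t,\omega_t)\in L^2$, and $Q^G_m\ge c\nn{\omega}^2-C\nn{\xi}^2$. By
\eqref{energy}, $\nn{\xi}^2\le\nn{P\xi}^2+CN^{-2}\nn{\omega}^2$. Therefore
\begin{equation}\label{garding}
c\nn{\omega}^2-C\nn{P\xi}^2\le Q^G_m(\xi,\omega)\le C\nn{\omega}^2 .
\end{equation}

We first show that an optimal loop can be cut at a near return for a quadratic
price.

\begin{lemma}\label{split}
Let $m$ be an optimal $p$-loop of a tame cost $G$. Let $t_1<\dots<t_{k+1}=t_1+p$ have
integer differences, and put $h_i=m_{t_1}-m_{t_i}$. There are loops $m^i$ of periods
$t_{i+1}-t_i$ such that
\[
\sum_{i=1}^kE_G(m^i)\le E_G(m)+K\sum_{i=1}^k\|h_i\|^2,\qquad
\sum_{i=1}^k\int_{t_i}^{t_{i+1}}\|m^i_t-m_t\|^2\d t\le\sum_{i=1}^k\|h_i\|^2 .
\]
\end{lemma}

\begin{proof}
For a constant $t_*\in(0,\frac12)$, define a variation by
\[
\xi_t=\sum_{i=1}^k\big(1-|t-t_i|/t_*\big)_+e^{|t-t_i|\Delta}h_i,\qquad
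\omega=\nu\nabla\xi-\nabla\Delta^{-1}\partial_t\xi,
\]
extended $p$-periodically. For $|t-t_i|\le t_*$ and $s\in[0,1]$, the function
$m_t+s\xi_t$ is uniformly within $Ct_*$ of a convex combination of $m_{t_i}$ and
$m_{t_1}$. For $t_*$ small it is therefore bounded below by a positive constant. Also
$|\omega|\le C$. Since $\int_0^\infty\|\nabla e^{s\Delta}h\|^2\d s\le\|h\|^2$, we have
$\nn{\omega}^2\le C\sum\|h_i\|^2$. The first variation of $\A_G$ vanishes at $m$, so
\eqref{garding} gives
\[
\A_G(m+\xi)\le\A_G(m)+K\sum\|h_i\|^2 .
\]
The curve $m+\xi$ takes the same value at every $t_i$. Its pieces between consecutive
$t_i$ extend periodically to the required loops.
\end{proof}

\begin{corollary}\label{gap}
Let $G$ be tame.

{\rm(i)} $e_G(q)\to0$ as $q\to\infty$.

{\rm(ii)} If $z$ is an optimal $n$-loop and $0<j<n$, then
$K\|z_t-z_{t+j}\|^2\ge e_G(n/2)+e_G(n)-E_G(z)$ for all $t$.
\end{corollary}

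\begin{proof}
(i) The values of all optimal loops form a precompact subset of $L^2$. Cover it by
$L$ sets of diameter at most $\eta$. An optimal $p$-loop $m$ visits one of these sets
at $k\ge p/L$ integer times in $[0,p)$. Cutting at those times gives a loop of excess
at most $LE_G(m)/p+K\eta^2$. By the definition of $V(G)$, the ratio $E_G(m)/p$ can be
made arbitrarily small. Then let $\eta\to0$.

(ii) Cut at $t$ and $t+j$. One of the two loops has period at most $n/2$.
\end{proof}

The next two lemmas concern the following situation.

\medskip\noindent\textbf{(S)} $G_0$ is either $F$ or $F+\eps\Pi_0$ for a pin $\Pi_0$.
The loop $z$ is an optimal $n$-loop of $G_0$, and $\Pi$ is a pin of radius $r$ around
$z$. Finally $G=G_0+\eps'\Pi+\Phi$, with $\eps'\in\{\eps,2\eps\}$ and
$\|\Phi\|_\CC\le\delta^2$.

\medskip
The first lemma is our substitute for the Lipschitz continuity of a Hamiltonian
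flow.

\begin{lemma}\label{speed}
Assume {\rm(S)}. Let $m$ be an optimal loop of $G$, let $j\in\Z$, and put
$\xi_t=m_t-z_{t+j}$.

{\rm(i)} If $\|P\xi_t\|\le r$ on an interval $I$ with $0<|I|\le N^{-6}$, then
$\|\partial_t\xi\|\le5r/|I|$ on $I$.

{\rm(ii)} If $\|P\xi_t\|\le r$ for all $t$, then the densities and the fluxes of $m$
and $z_{\cdot+j}$ differ by at most $Cr/\eps$ in the supremum norm.
\end{lemma}

\begin{proof}
Integer shifts of $z$ are optimal, so we may take $j=0$. Primes denote the objects
attached to $z$ by Proposition \ref{reg}. Put $Y=(\varphi-\varphi',\psi-\psi')$ and
$q=\log(\psi/\psi')$. Subtracting the two equations \eqref{FP} gives
\[
\sigma^2\dv(m\nabla q)=-\partial_t\xi+\nu\Delta\xi
-\dv\big(b_t[m]m-b_t[z]z+\sigma^2\xi\nabla\log\psi'\big).
\]
Testing with $q-\hat q_0$ yields $\|\nabla q\|\le C(\|\partial_t\xi\|+\|\xi\|_{H^1})$.
The functions $\psi$ and $\psi'$ have integral one and are bounded above and below,
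so $\|\psi-\psi'\|\le C\|q-\hat q_0\|$. Since $\varphi=m/\psi$, it follows from
\eqref{bern} that
\begin{equation}\label{Y}
\|Y\|\le C\big(\|\partial_t\xi\|+N\|\xi\|+\delta\big).
\end{equation}

Next differentiate
$\partial_tm=\nu\Delta(\varphi\psi)-\dv(b_t[\varphi\psi]\varphi\psi
+\sigma^2\varphi\nabla\psi)$ in time and substitute \eqref{sys}. The result is a
finite sum of products. Their factors are space derivatives of $\varphi$ and $\psi$ of
order at most four, space derivatives of $g$ of order at most two, and integrals of
products of these against bounded kernels. All factors are bounded by Lemma
\ref{tame}. The same formula holds for $z$, and hence
\[
\|\partial_t^2\xi\|\le C\big(\|Y\|_{H^4}+\|g-g'\|_{H^2}\big).
\]
Because $D\Pi(t,z_t)=0$, we have $g'_t=D(G-\Phi)(t,z_t)$. Thus
$\|g-g'\|\le C(\|\xi\|+\delta)$. With \eqref{bern} and \eqref{Y} we conclude that
\[
\|\partial_t^2\xi\|\le CN^5\big(\|\xi\|+\|\partial_t\xi\|+\delta\big).
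\]

In case (i) we have $\|\xi\|\le r+2R\delta\le2r$ on $I$. Let
$S=\sup_I\|\partial_t\xi\|$. Comparing $\partial_t\xi$ with its average over $I$ gives
\[
S\le\frac{4r}{|I|}+|I|\sup_I\|\partial_t^2\xi\|\le\frac{4r}{|I|}+\frac CN(r+S),
\]
which proves (i). In case (ii), part (i) gives $\|\partial_t\xi\|\le5N^6r$ everywhere.
Then $\|Y\|_{H^\ell}\le CN^{\ell+6}r$ by \eqref{Y} and \eqref{bern}, and \eqref{HC}
proves (ii).
\end{proof}

We call $t$ an \emph{outer time} of a loop $m$ if $\|P(m_t-z_{t+j})\|\ge r$ for all
$j\in\Z$.

\begin{lemma}\label{cross}
Assume {\rm(S)}, and let $m$ be an optimal $p$-loop of $G$.

{\rm(i)} If an interval $I$ of length $1$ contains an outer time, then
$\int_I\Pi(t,m_t)\,\d t\ge\eps r^2$.

{\rm(ii)} If $m$ has no outer time, then for some $j$ we have $\|P(m_t-z_{t+j})\|<r$
for all $t$, and $n$ divides $p$.

{\rm(iii)} Every $q$-loop $y$, optimal or not, satisfies
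\[
E_G(y)\ge\eps\int_0^q\Pi(t,y_t)\,\d t-q\Big(\frac{E_{G_0}(z)}n+2\|\Phi\|_\CC\Big).
\]
\end{lemma}

\begin{proof}
The sets $O_j=\{t:\|P(m_t-z_{t+j})\|<r\}$, $0\le j<n$, are open and disjoint. If they
cover $\R$, one of them equals $\R$. Then $\|P(z_t-z_{t+p})\|<2r$, which forces
$n\mid p$. This proves (ii).

For (i), take a closed interval $I'\subset\bar I$ of length $N^{-6}$ which contains
the outer time. Let $I''$ be a component of $O_j\cap I'$. At one of its endpoints
$\|P(m_t-z_{t+j})\|=r$. By Lemma \ref{speed}(i), this norm is at least $r/2$ on a
tenth of $I''$. So the integral of $\Pi$ over $I''$ is at least $r^2|I''|/80$. Outside
the sets $O_j$ we have $\Pi\ge r^2/2$. The integral over $I'$ is therefore at least
$r^2N^{-6}/80\ge\eps r^2$.

For (iii), note that $\Pi$ vanishes along $z$, so
$V(G)\le V(G_0)+E_{G_0}(z)/n+\|\Phi\|_\CC$. On the other hand,
$\A_G(y)\ge qV(G_0)+\eps\int_0^q\Pi(t,y_t)\,\d t-q\|\Phi\|_\CC$.
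\end{proof}

We can now select a loop whose excess is much smaller than the square of its distance
to itself. If $e_F$ drops sharply over arbitrarily late doublings of the period, $F$
has such a loop. Otherwise the periods are very long compared with $N$, and a first
pin creates one.

\begin{proposition}\label{select}
For arbitrarily large $N$ there are $G_0$, $z$ and a pin of radius $r$ around $z$, as
in {\rm(S)}, such that $E_{G_0}(z)\le\eps^8r^2$ and
\begin{equation}\label{size}
e^{-\sqrt N}\le r\le\eps^3,\qquad
\|D^2G_0(t,m)-D^2G_0(t,m')\|_{\rm op}\le\eps^2\quad\text{whenever }\|m-m'\|\le4r .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to find $G_0$, $q\ge1$ and $\kappa>0$ such that
\begin{equation}\label{drop}
e_{G_0}(q)\le\kappa,\qquad e_{G_0}(q/2)\ge\eps^{-9}\kappa,
\end{equation}
and such that $r=\eps^{-4}\sqrt\kappa$ satisfies \eqref{size}. Indeed, let $z$ attain
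$e_{G_0}(q)$. It is an optimal loop with excess at most $\kappa=\eps^8r^2$. Corollary
\ref{gap}(ii) gives $K\|z_t-z_{t+j}\|^2\ge(\eps^{-9}-1)\kappa$, which implies
\eqref{sep}.

\emph{Case 1: for arbitrarily large $N$, \eqref{drop} holds with $G_0=F$,
$\kappa=e^{-\sqrt N}$ and some $q$.} Then \eqref{size} is immediate, since $F$ has
bounded third derivatives. This case includes the one where $e_F$ vanishes somewhere.

\emph{Case 2: otherwise.} Then $L(q)=-\log e_F(q)$ is finite and nondecreasing on
$[1,\infty)$, and it tends to infinity by Corollary \ref{gap}(i). For large $q$, the
failure of \eqref{drop} with $N=\lfloor L(q)^2\rfloor$ gives
$L(q)-L(q/2)\le C\log L(q)$. Summing over dyadic $q$ gives
$L(2^i)\le C+Ci\log L(2^i)$ for large $i$. Hence $L(q)\le C\log^2q$ for large $q$.

Choose an arbitrarily large integer $n_0$ with $e_F(n_0)<e_F(n_0-1)$, and set
\[
A=e_F(n_0),\qquad N=\lceil\log^5n_0\rceil,\qquad r_0=\tfrac15\sqrt{A/K}.
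\]
Then $A/n_0\ge e^{-\sqrt N}$ and $e^{-\sqrt N}\le r_0\le1$. A loop $z^0$ attaining $A$
has period $n_0$. By Corollary \ref{gap}(ii) it satisfies \eqref{sep} with radius
$r_0$. Let $\Pi_0$ be the pin of radius $r_0$ around $z^0$, and let
$G_0=F+\eps\Pi_0$. We apply Lemma \ref{cross} with $(F,z^0,\Pi_0,G_0)$ in place of
$(G_0,z,\Pi,G)$.

An optimal $p$-loop of $G_0$ with $p\le\eps^3n_0$ has an outer time, because $n_0$ does
not divide $p$. Its excess is therefore at least $\eps^2r_0^2-pA/n_0\ge\eps^3A$. Thus
\begin{equation}\label{short}
e_{G_0}(\eps^3n_0)\ge\eps^3A .
\end{equation}
We claim, on the other hand, that
\begin{equation}\label{long}
e_{G_0}(4n_0)\le\kappa_0:=\eps^{-2}A/n_0 .
\end{equation}
By Corollary \ref{gap}(i), $G_0$ has an optimal $p$-loop $m$ with excess at most
$A/n_0$. We may suppose $p>4n_0$. By Lemma \ref{cross}(iii), the time average of
$\Pi_0(t,m_t)$ is at most $2A/(\eps n_0)$. So for some $s$,
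\[
\sum_{i=0}^{4n_0-1}\Pi_0(s+i,m_{s+i})\le8A/\eps .
\]
At least $2n_0$ of these terms are at most $4A/(\eps n_0)$, which is less than
$r_0^2/2$. For each of them, $Pm_{s+i}$ is within $(8A/(\eps n_0))^{1/2}$ of one of the
$n_0$ points $Pz^0_{s+j}$. Two such times $t_1<t_2$ share the same point, and
\eqref{bern} gives
\[
\|m_{t_1}-m_{t_2}\|^2\le\frac{32A}{\eps n_0}+C\delta^2\le\frac{CA}{\eps n_0}.
\]
Cutting at $t_1$ and $t_2$ by Lemma \ref{split} proves \eqref{long}.

Put $q_i=4n_02^{-i}$ and $\kappa_i=\eps^{-9i}\kappa_0$, and let $i_*$ be the first
index with $q_{i_*}\le\eps^3n_0$. Then $i_*\le C\log N$, so
\[
\kappa_{i_*}\le e^{C\log^2N}A/n_0\le An_0^{-1/2}<\eps^3A .
\]
By \eqref{short} and \eqref{long}, there is $i<i_*$ with $e_{G_0}(q_i)\le\kappa_i$ and
$e_{G_0}(q_{i+1})>\kappa_{i+1}$. This is \eqref{drop}. The corresponding radius
satisfies $A/n_0\le r^2\le An_0^{-1/2}$. Since $D^2G_0$ has Lipschitz constant at most
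$C/r_0$, its oscillation in \eqref{size} is at most $Cr/r_0\le Cn_0^{-1/4}$. Finally,
$n_0^{-1/4}$ tends to zero faster than any power of $\eps$, so \eqref{size} holds.
\end{proof}

\section{Ergodic optimal control problem}

Take $N,G_0,z,r$ from Proposition \ref{select}. Let $n$ be the period of $z$, let
$\Pi$ be the pin, and put
\[
\kappa=\eps^8r^2,\qquad\varrho=\min(\delta^2,\kappa/n).
\]
We first show that optimal loops of small excess never leave the tube around $z$.

\begin{proposition}\label{local}
Let $G=G_0+\eps'\Pi+\Phi$ with $\eps'\in\{\eps,2\eps\}$ and $\|\Phi\|_\CC<\varrho$. An
optimal $p$-loop $m$ of $G$ with $E_G(m)\le\kappa$ has no outer time.
\end{proposition}

\begin{proof}
Suppose that $m$ has an outer time. Put $\pi(t)=\Pi(t,m_t)$ and $H=2\eps^{-5}n$. A
\emph{run} is a maximal open interval without outer times, and it is \emph{long} if its
length exceeds $2H$. We claim that there are $t_1<t_2$, with $q=t_2-t_1$ an integer not
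exceeding $p$, such that $S=\int_{t_1}^{t_2}\pi\,\d t$ satisfies
\begin{equation}\label{claim}
S\ge\eps r^2\max\Big(1,\frac q{6H}\Big),\qquad\|m_{t_1}-m_{t_2}\|^2\le5\eps^2S .
\end{equation}

If there is no long run, every interval of length $3H$ contains an outer time. Then
$t_1=0$ and $t_2=p$ satisfy \eqref{claim}, by Lemma \ref{cross}(i).

Otherwise take two consecutive long runs, the first ending at $\alpha$ and the second
beginning at $\beta\ge\alpha$. By periodicity $(\beta+H)-(\alpha-H)<p$. Every
subinterval of $[\alpha-H,\beta+H]$ of length $3H$ contains an outer time. So the first
inequality in \eqref{claim} holds whenever
\[
\alpha-H\le t_1\le\alpha-1,\qquad\beta+1\le t_2\le\beta+H .
\]
On the two runs, $Pm_t$ stays within $r$ of $Pz_{t+j_1}$ and of $Pz_{t+j_2}$
respectively, for fixed integers $j_1,j_2$. Let $s_1=\alpha-1$, and choose
$s_2\in[\beta+1,\beta+1+n)$ with $s_2+j_2\equiv s_1+j_1\pmod n$. Consider the pairs
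\[
t_1=s_1-(i+1)n+s,\qquad t_2=s_2+in+s,\qquad i=0,1,\dots,\eps^{-5},\quad s\in[0,n].
\]
They lie in the ranges above, they have integer differences, and
$z_{t_1+j_1}=z_{t_2+j_2}$. At least one pair satisfies
\begin{equation}\label{pair}
\pi(t_1)+\pi(t_2)\le\eps^2S .
\end{equation}
Indeed, otherwise $\pi(t_1)+\pi(t_2)>\eps^3r^2$ for all pairs. Integrating in $s$ and
summing over $i<\eps^{-5}$ then shows that $S\ge\eps^{-2}r^2$ for the pairs with
$i=\eps^{-5}$. Since $\pi\le r^2/2$ on runs, those pairs satisfy \eqref{pair}, a
contradiction. For a pair satisfying \eqref{pair}, inequality \eqref{bern} gives
\[
\|m_{t_1}-m_{t_2}\|^2\le4\big(\pi(t_1)+\pi(t_2)\big)+C\delta^2\le5\eps^2S .
\]
This proves the claim.

Let $y$ be the $q$-loop which Lemma \ref{split} produces from $[t_1,t_2]$, or $y=m$ if
$q=p$. By that lemma, \eqref{doubling} and \eqref{claim},
\[
E_G(y)\le\kappa+C\eps^2S,\qquad\int_0^q\Pi(t,y_t)\,\d t\ge\tfrac12S-C\eps^2S .
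\]
Lemma \ref{cross}(iii) and the first inequality in \eqref{claim} now give
\[
\frac\eps2S-C\eps^2S\le\kappa\Big(1+\frac{3q}n\Big)
\le\kappa\,(1+36\eps^{-5})\frac S{\eps r^2}\le37\eps^2S .
\]
This is impossible for large $N$, because $S>0$.
\end{proof}

Inside the tube, doubling the strength of the pin makes the action strictly convex
between any two optimal loops.

\begin{proposition}\label{lock}
Let $G=G_0+2\eps\Pi+\Phi$ with $\|\Phi\|_\CC<\varrho$. Then $G$ has an $n$-loop $\mu$ of
zero excess. Its least integer period is $n$, and every loop of zero excess is an
integer time shift of $\mu$.
\end{proposition}

\begin{proof}
Say that a loop $m$ is \emph{in the tube} if $\|P(m_t-z_t)\|<r$ for all $t$. By
Proposition \ref{local} and Lemma \ref{cross}(ii), an optimal loop of excess at most
$\kappa$ is in the tube after an integer shift, and $n$ divides its period. This holds
both for $G$ and for $G'=G_0+\eps\Pi$.

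\emph{Step 1.} The cost $G'$ has an optimal $q$-loop $y$ in the tube with $q\ge1/\eps$.
If $G'$ has a loop of zero excess, take a long repetition of it. Otherwise $e_{G'}$ is
positive and tends to zero, so optimal loops of small excess have large period.

Let $(\xi,\omega)$ be a variation whose period is a multiple of $q$. Let $\theta$ range
over the arches of $|\sin(\pi t/q)|$ and $|\cos(\pi t/q)|$ in one such period. Each arch
has length $q$, and
\[
\sum\theta^2=1,\qquad\sum\theta\dot\theta=0,\qquad\sum\dot\theta^2=\pi^2/q^2 .
\]
The pair $(\theta\xi,\ \theta\omega-\dot\theta\,\nabla\Delta^{-1}\xi)$, repeated with
period $q$, is a variation of $y$. Its second variation is nonnegative because $y$ is
optimal. When we sum over the arches the cross terms cancel, and we obtain
\[
Q^{G'}_y(\xi,\omega)\ge-Cq^{-2}\nn{\xi}^2\ge-C\eps^2\nn{\omega}^2 .
\]
Take a convex combination of this bound and the lower bound in \eqref{garding}, giving
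the latter the weight $\eps/C$. The result is
\begin{equation}\label{coercive}
Q^{G'}_y(\xi,\omega)+\eps\nn{P\xi}^2\ge c\eps\nn{\omega}^2 .
\end{equation}

\emph{Step 2.} Two optimal $p$-loops $m,m'$ of $G$ in the tube coincide. Let
$(\xi,\omega)$ be their difference, regarded as a variation of period $pq$, and let $x$
be any loop on the segment between them. By Lemma \ref{speed}(ii) and \eqref{size}, the
densities and fluxes of $x$ and $y$ differ by at most $C\eps^2$. Also
$\|x_t-y_t\|\le4r$, and $D^2\Pi(\xi_t,\xi_t)=\|P\xi_t\|^2$ throughout the tube. Hence
\eqref{Q}, \eqref{size}, \eqref{energy} and \eqref{coercive} give
\[
Q^G_x(\xi,\omega)\ge Q^{G'}_y(\xi,\omega)+\eps\nn{P\xi}^2-C\eps^2\nn{\omega}^2
\ge\tfrac c2\,\eps\nn{\omega}^2 .
\]
If $\omega\ne0$, the midpoint would be a $p$-loop of smaller action. So $\omega=0$, and
$\xi=0$ by \eqref{energy}.

\emph{Step 3.} By Corollary \ref{gap}(i), $G$ has optimal loops $m$ of arbitrarily small
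excess, and we may take them in the tube. The shift $m_{\cdot+n}$ is also optimal and in
the tube. By Step 2, $m$ is $n$-periodic. Thus $n$-loops of arbitrarily small excess
exist, and an optimal $n$-loop $\mu$ has zero excess.

A loop of zero excess is optimal for each of its integer periods. Hence all these
periods are multiples of $n$. Step 2, applied with a common period, shows that the loop
is a shift of $\mu$.
\end{proof}

We can now solve Problem (MFE) for a generic cost.

\begin{theorem}\label{main}
Assume {\rm(A1)}, and let $d\ge1$ and $\ell>d/2+4$. There are an open and dense set
$\mathscr{O}\subset\CC^\ell$ and a locally constant function $k$ from $\mathscr{O}$ to
the positive integers such that each $G\in\mathscr{O}$ has a periodic measure $\mu$, of
least integer period $k=k(G)$, with the following properties.

{\rm(i)} We have $\mu=\varphi\psi$ for a positive $k$-periodic solution of \eqref{sys}.
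For every initial law, the value of Problem {\rm(MFE)} is
\[
V(G)=\frac1k\int_0^k\Big(\frac{\sigma^2}2\int|\nabla\log\psi_t|^2\,\d\mu_t
+G(t,\mu_t)\Big)\d t .
\]
The only loops with mean action $V(G)$ are the $k$ integer time shifts of $\mu$.

{\rm(ii)} For every initial law the closed-loop control \eqref{feedback} is optimal, and
under it $\|m_t-\mu_t\|_{\rm TV}$ tends to zero exponentially fast.

{\rm(iii)} Let $T_i\to\infty$, and let $u^i$ be admissible controls with laws $m^i$ such
that $J_{T_i}(u^i)/T_i\to V(G)$. Then, for every continuous
$\Psi:(\R/\Z)\times\PP\to\R$,
\[
\frac1{T_i}\int_0^{T_i}\Psi(t,m^i_t)\,\d t\ \longrightarrow\
\overline\Psi:=\frac1k\int_0^k\Psi(t,\mu_t)\,\d t .
\]
\end{theorem}

\begin{proof}
Let $\mathscr{O}$ be the union of the open balls
$\{G_0+2\eps\Pi+\Phi:\|\Phi\|_\CC<\varrho\}$, over all cylindrical $F$ and all
sufficiently large $N$ supplied by Proposition \ref{select}. By Lemma \ref{tame}, such a
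ball lies within $C/N$ of $F$. Cylindrical costs are dense, so $\mathscr{O}$ is open and
dense. On each ball Proposition \ref{lock} gives $\mu$, with $k=n$. Parts (i) and (ii)
then follow from Propositions \ref{reg} and \ref{value}.

For (iii), the Stone--Weierstrass theorem allows us to assume $\Psi\in\CC^\ell$. For
small real $s$, the cost $G+s\Psi$ lies in the same ball as $G$, so it has a $k$-loop
$\mu^s$ of zero excess. As $s\to0$, these loops form a minimizing family of $k$-loops for
$G$. By the compactness argument in Proposition \ref{reg}, their limit points are optimal
$k$-loops of $G$, that is, shifts of $\mu$. Therefore
\[
V(G+s\Psi)\ge V(G)+\frac sk\int_0^k\Psi(t,\mu^s_t)\,\d t=V(G)+s\overline\Psi+o(s).
\]
Proposition \ref{value}(i), applied to $G+s\Psi$, now gives
\[
\liminf_i\frac s{T_i}\int_0^{T_i}\Psi(t,m^i_t)\,\d t\ge s\overline\Psi+o(s).
\]
Letting $s\to0$ from both sides proves (iii).
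\end{proof}

\begin{remark}
Part (iii) applies to optimal controls on the finite horizons $[0,T_i]$, so it is a
turnpike property in the sense of time averages. The theorem concerns additive
nondegenerate noise on the torus, and it does not contain the model of \cite{WZ}, whose
noise is multiplicative and may degenerate. The perturbations used above depend on time
and are not quadratic in the law. We make no claim of density within the autonomous
costs or the pair interactions, or in a topology which controls three derivatives in the
measure.
\end{remark}

\section{Examples}

We conclude with a model which shows that Theorem \ref{main} cannot hold for every cost,
and that $k$ cannot be bounded.

\begin{example}
Let $d=1$, and let $B\equiv\vartheta$ be an irrational constant. Take the Kuramoto
interaction (compare \cite{CCS})
\[
G(m)=-\gamma\Big|\int e^{2\pi ix}\,m(\d x)\Big|^2,\qquad\gamma>\pi^2\sigma^2 .
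\]
Then no periodic measure of integer period is optimal. For every $k_0$ there is a
nonempty open set of costs, arbitrarily close to $G$, on which Theorem \ref{main} holds
with $k>k_0$.
\end{example}

Assumptions (A1) and (A2) clearly hold. For a positive $C^2$ density $\rho$, put
\[
\mathcal{I}(\rho)=\frac{\sigma^2}8\int\frac{|\rho'|^2}{\rho}\,\d x+G(\rho),\qquad
\mathcal{I}_*=\inf_\rho\mathcal{I}(\rho).
\]
For $\rho=1+2s\cos2\pi x$ we have
$\mathcal{I}(\rho)=(\pi^2\sigma^2-\gamma)s^2+o(s^2)$, so $\mathcal{I}_*<0$. Starting from
the law $\rho$, the control $u_t=\frac\sigma2(\log\rho)'(X_t-\vartheta t)$ produces the
laws $\rho(\cdot-\vartheta t)$ and has ergodic cost $\mathcal{I}(\rho)$. By Proposition
\ref{value}(i), $V(G)\le\mathcal{I}_*$.

Suppose that a $p$-loop $m$ has zero excess. It is then optimal, hence positive and
regular. Write its drift as $v=\vartheta+\nu\,\partial_x\log m+\zeta$. Equation
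\eqref{FP} becomes $\partial_tm+\partial_x((\vartheta+\zeta)m)=0$. It follows that
$\int\zeta\,\partial_xm\,\d x=\frac{\d}{\d t}\int m\log m\,\d x$, which integrates to zero
over a period. Consequently
\[
p\,\mathcal{I}_*\ge\A_G(m)
=\int_0^p\Big(\mathcal{I}(m_t)+\frac1{2\sigma^2}\int\zeta^2\,\d m_t\Big)\d t .
\]
This forces $\zeta=0$ and $\mathcal{I}(m_t)=\mathcal{I}_*<0$. Thus
$m_t=m_0(\cdot-\vartheta t)$, and the first Fourier coefficient of $m_0$ is not zero.
Periodicity would then require $p\vartheta\in\Z$, which is false.

We have shown that $e_G(k_0)>0$ for every $k_0$. The quantity $e_G(k_0)$ is
$2k_0$-Lipschitz in $G$ for the supremum norm, so it stays positive near $G$. Every cost
of the open dense set $\mathscr{O}$ in that neighborhood therefore has $k>k_0$.

\end{document}
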